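\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Abstract index groups over $H^\infty$]{Abstract index groups and the extension of the $\nu$-metric for $H^\infty$}
\author{Claude}
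\date{Autonomous unpublished manuscript}

\begin{abstract}
Frentz and Sasane placed the $\nu$-metric for $H^\infty$ in the framework of Ball and Sasane by constructing a Banach algebra $S\supset H^\infty$ with a winding number index. They also found two algebras on which the abstract index cannot be used instead. We show that it cannot be used on any commutative $S$ in which the spectrum of $z$ lies on the unit circle. If such an $S$ has a usable index at all, then its abstract index group contains $\mZ\oplus(BMO_\mR/L^\infty_\mR)$, and this lower bound is attained. We characterize the spectra of $z$ for which the abstract index works on some commutative $S$. Finally, we prove that the abstract index group of the full Toeplitz algebra $\fT(L^\infty)$ modulo the compact operators is exactly $\mZ\oplus(BMO_\mR/L^\infty_\mR)$, and that $K_1(\fT(L^\infty))\cong BMO_\mR/L^\infty_\mR$.
\end{abstract}
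\maketitle

\section{Introduction}

This paper concerns the index condition in the $\nu$-metric of robust control theory. Let $R$ be an integral domain of stable transfer functions. A controller $C$ stabilizes a plant $P$, both being matrices over the field of fractions of $R$, if
\[
\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
\]
has its entries in $R$. The $\nu$-metric of Vinnicombe \cite{Vin} measures how far a rational plant may be perturbed without destroying this property. Its definition involves a winding number. To treat other rings, Ball and Sasane \cite{BS1} replaced the winding number by an index $\iota$ subject to the following assumptions.
\begin{itemize}
\item[(A1)] $R$ is a unital commutative integral domain.
\item[(A2)] $R$ is contained in a unital complex Banach algebra $S$ which is commutative and semisimple, and has an involution.
\item[(A3)] $\iota$ is a locally constant homomorphism from the group $\inv S$ of invertible elements to an Abelian group, and $\iota(a^*)=-\iota(a)$.
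\item[(A4)] For $f\in R\cap\inv S$, one has $\iota(f)=0$ exactly when $f\in\inv R$.
\end{itemize}
Assumption (A4) is an abstract Nyquist criterion.

For the Hardy algebra $R=H^\infty$, a $\nu$-metric was proposed in \cite{Sas}. Frentz and Sasane \cite{FS} recovered it from (A1)--(A4). Their algebra is an inductive limit over annuli, which can be written as $C_b(\mD)/C_0(\mD)$. Their index $W$ is the winding number on circles close to the boundary.

Every unital Banach algebra $S$ already has a canonical index. It is the \emph{abstract index} ${\tt I}_S$, which sends an invertible element to its connected component, and takes values in the \emph{abstract index group} $\Lambda(S)$. In \cite[Section~7]{FS}, two guesses based on it are ruled out:
\begin{itemize}
\item[(G1)] On $L^\infty(\mT)$, it vanishes on the function $z$, which is not a unit of $H^\infty$.
\item[(G2)] On the algebra of \cite{FS}, it does not vanish on a certain unit of $H^\infty$.
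\end{itemize}
The two failures go in opposite directions. So one may hope that on a better algebra $S$ the abstract index satisfies (A4), and that no separate construction of an index is needed. More generally, one may ask how small $\Lambda(S)$ can be made.

We answer these questions in terms of the group
\[
\cB:=BMO_\mR/L^\infty_\mR
\]
of real functions of bounded mean oscillation on the circle, modulo the bounded ones. Suppose that $S$ is commutative and that the spectrum of $z$ in $S$ lies on the circle, as in (G1) and (G2). Then either the failure (G1) occurs, or the failure (G2) occurs for \emph{every} unit with unbounded argument. If some index on $S$ satisfies (A3) and (A4), then $\Lambda(S)$ contains $\mZ\oplus\cB$, and this bound is sharp. Without the restriction on the spectrum, the abstract index can be made to satisfy (A4). However, when the involution is complex conjugation of Gelfand transforms, the resulting $\nu$-metric is defined for constant plants only.

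A third guess is to give up commutativity. Vinnicombe's candidate for a $\nu$-metric over $H^\infty$ uses the Fredholm index of a Toeplitz operator; see \cite{BS2}. This suggests the algebra $\fT/\fK$, where $\fT$ is generated by all Toeplitz operators with bounded symbols and $\fK$ is the ideal of compact operators. Our main result is that
\[
\Lambda(\fT)\cong K_1(\fT)\cong\cB,\qquad \Lambda(\fT/\fK)\cong\mZ\oplus\cB .
\]
So the third guess fails too, and by exactly the same group. In concrete terms, every invertible operator in $\fT$ can be joined within $\inv\fT$ to a Toeplitz operator $T_h$ with $h\in\inv H^\infty$, and the argument of $h$ is unique up to a bounded function.

The closest earlier work known to us is that of Orenstein \cite{Ore}, who classified the components of the Fredholm operators in the Toeplitz algebra with quasicontinuous symbols, and found uncountably many. That algebra is commutative modulo $\fK$. Its components could a priori merge in $\fT$, just as those of the symbols merge in $L^\infty$. We have not found a computation of $\Lambda(\fT)$ or $K_1(\fT)$ in the literature. The description of $\Lambda(H^\infty)$ by conjugate functions is classical, and this invariant is used by Nicolau and Su\'arez \cite{NS} to study paths in $H^\infty$. The sources of our other tools are named where they are used.

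The paper is arranged as follows:
\begin{enumerate}
\item Section~2 contains notation.
\item In Section~3, we prove the lower bound for commutative $S$ and show that it is attained.
\item In Section~4, we find the spectra of $z$ which permit the abstract index of a commutative $S$ to satisfy (A4).
\item In Section~5, we compute the abstract index groups of $\fT$ and $\fT/\fK$.
\item In Section~6, we work out an example with two feedback loops.
\item In Section~7, we deduce a uniqueness property of the index and comment on the hypotheses.
\end{enumerate}

\section{Notation}

We write $\mD$ for the open unit disk and $\mT$ for the unit circle. The pseudohyperbolic and hyperbolic distances on $\mD$ are
\[
\rho(a,b)=\left|\frac{a-b}{1-\overline ab}\right|,\qquad \beta(a,b)=\log\frac{1+\rho(a,b)}{1-\rho(a,b)} .
\]
For a unital complex Banach algebra $S$, let $\inv_0S$ be the identity component of $\inv S$. It consists of the finite products of exponentials, and equals $\exp S$ if $S$ is commutative. Thus $\Lambda(S)=\inv S/\inv_0S$, and ${\tt I}_S$ is the quotient map.

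For commutative $S$, the maximal ideal space is $\fM(S)$ and the Gelfand transform of $a$ is $\widehat a$. We put $\fM:=\fM(H^\infty)$. A point $x\in\fM$ with $\widehat z(x)=a\in\mD$ is the evaluation at $a$, and $\mD$ is dense in $\fM$ by the corona theorem. See \cite{Gar} for these and other standard facts on $H^\infty$ and $BMO$.

\begin{definition}
An \emph{extension} of $H^\infty$ is a unital complex Banach algebra $S$ containing $H^\infty$ as a unital subalgebra, with continuous inclusion. It is a \emph{boundary extension} if the spectrum of $z$ in $S$ is contained in $\mT$. A \emph{Nyquist index} on $S$ is a locally constant homomorphism from $\inv S$ to an Abelian group which satisfies (A4) with $R=H^\infty$.
\end{definition}

Continuity of the inclusion is automatic under (A2). Every Nyquist index vanishes on $\inv_0S$.

If $h\in\inv H^\infty$, then $h=e^g$ with $g$ holomorphic and $\re g$ bounded. We set $\arg h:=\im g$, which is determined up to a constant. It is the Poisson integral of its radial limits, which belong to $BMO$. By the Fefferman--Stein theorem, every real $BMO$ function is $u_1+\widetilde u_2$ with $u_1,u_2\in L^\infty_\mR$, and so it differs by a bounded function from the argument of $\exp(u_2+i\widetilde u_2)$. Also, $\arg h$ is bounded if and only if $h\in\exp H^\infty$. Hence $h\mapsto[\arg h]$ induces an isomorphism
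\begin{equation}\label{eq:B}
\Lambda(H^\infty)\cong\cB .
\end{equation}
For each boundary extension $S$ we therefore have a homomorphism
\[
j_S:\mZ\oplus\cB\to\Lambda(S),\qquad j_S(n,[\arg h]):={\tt I}_S(z^nh).
\]

\section{The lower bound when $S$ is commutative}

\begin{theorem}\label{thm:comm}
Let $S$ be a commutative boundary extension of $H^\infty$.
\begin{itemize}
\item[(i)] Either $z\in\exp S$, or $(\inv H^\infty)\cap\exp S=\exp H^\infty$. In neither case is ${\tt I}_S$ a Nyquist index.
\item[(ii)] If $S$ has a Nyquist index, then $j_S$ is injective.
\end{itemize}
Moreover, $S_0:=C(\fM\setminus\mD)$ is a boundary extension which satisfies {\rm(A1)--(A4)} with $\iota=W$, and $j_{S_0}$ is an isomorphism.
\end{theorem}

\subsection{Logarithms on the components of $\fM(S)$}

In this subsection $S$ is any commutative extension, and $\pi:\fM(S)\to\fM$ is the restriction map.

\begin{lemma}\label{lem:comp}
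If $a\in\inv S$ and $\widehat a$ has a continuous logarithm on each connected component of $\fM(S)$, then $a\in\exp S$.
\end{lemma}

\begin{proof}
A logarithm on a component extends to a logarithm on a neighbourhood of it. In a compact Hausdorff space, every neighbourhood of a component contains a clopen neighbourhood. So $\fM(S)$ has a finite clopen partition with a logarithm of $\widehat a$ on each piece. Thus $\widehat a$ has a continuous logarithm on $\fM(S)$, and $a\in\exp S$ by \cite[Corollary~III.6.2]{Gam}.
\end{proof}

\begin{lemma}\label{lem:arg}
Let $h\in\inv H^\infty$. Then $\arg h$ extends to a continuous map $v:\fM\to[-\infty,\infty]$. Suppose that $h=e^a$ with $a\in S$, and that $v\circ\pi$ is finite at some point of a component $K$ of $\fM(S)$. Then $v\circ\pi-\im\widehat a$ is a finite constant on $K$.
\end{lemma}

\begin{proof}
Write $h=e^g$ and choose $c>0$ with $c|\re g|\le\pi/4$. Then $e^{-icg}$ has positive real part, so $F:=1/(1+e^{-icg})\in H^\infty$. On $\mD$ we have
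\[
c\arg h=\log|1-F|-\log|F| .
\]
Since $\widehat F$ and $1-\widehat F$ have no common zero, this formula gives the extension. By the density of $\mD$, we have $\widehat h=|\widehat h|e^{iv}$ wherever $v$ is finite. So the continuous map $v\circ\pi-\im\widehat a$ takes its values in the totally disconnected set $2\pi\mZ\cup\{\pm\infty\}$, and is constant on $K$.
\end{proof}

\begin{lemma}\label{lem:radii}
Suppose that $S$ is a boundary extension, and that $\widehat z$ has no continuous logarithm on a component $K$ of $\fM(S)$. Then for every $\lambda\in\mT$, the set $\pi(K)$ contains a cluster point of $r\lambda$ as $r\nearrow1$.
\end{lemma}

\begin{proof}
After a rotation, we may take $\lambda=1$. The function $\omega(z):=\operatorname{Arg}(1-z)$ is the logarithm of the modulus of $(1-z)^{-i}\in\inv H^\infty$. It therefore extends continuously to $\fM$, with values in $[-\pi/2,\pi/2]$. On $\fM\setminus\mD$, which contains $\pi(K)$, consider the unimodular function
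\[
\Psi:=-\widehat z\,e^{-2i\omega}.
\]
If $\widehat z(x)=e^{i\theta}$ with $0<\theta<2\pi$, then $\omega(x)=(\theta-\pi)/2$ and $\Psi(x)=1$. Consequently $\Psi(x)=-1$ only if $\widehat z(x)=1$ and $\omega(x)=0$. There must be such an $x$ in $\pi(K)$, for otherwise $\Psi$, and hence $\widehat z$, would have a continuous logarithm there.

Take a net $z_\alpha=1-t_\alpha e^{i\omega(z_\alpha)}$ in $\mD$ converging to $x$, where $t_\alpha>0$. Then $t_\alpha\to0$ and $\omega(z_\alpha)\to0$. With $r_\alpha:=1-t_\alpha$, we eventually have $|z_\alpha-r_\alpha|\le t_\alpha|\omega(z_\alpha)|$ and $|1-r_\alpha z_\alpha|\ge t_\alpha$. So $\rho(z_\alpha,r_\alpha)\to0$, and $r_\alpha\to x$ in $\fM$ by the Schwarz--Pick lemma.
\end{proof}

\subsection{Proof of the lower bound}

To prove (i), suppose that $z\notin\exp S$. By Lemma~\ref{lem:comp}, there is a component $K$ as in Lemma~\ref{lem:radii}. Let $h\in(\inv H^\infty)\cap\exp S$, and let $v$ be the extension of $\arg h$. For almost every $\lambda\in\mT$, the function $\arg h$ has a finite radial limit at $\lambda$. By Lemma~\ref{lem:radii}, each of these limits is a value of $v\circ\pi$ on $K$. Lemma~\ref{lem:arg} now shows that $v\circ\pi$ is bounded on $K$. So the radial limits are bounded, and $h\in\exp H^\infty$. This proves the dichotomy. In the first case the function $z$ violates (A4) for ${\tt I}_S$. In the second case any unit with unbounded argument, such as $(1-z)^i$, does.

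To prove (ii), suppose that $z^nh\in\exp S$, where $h\in\inv H^\infty$. Taking inverses if necessary, we may assume that $n\ge0$. The Nyquist index of $z^nh$ is zero, so $z^nh\in\inv H^\infty$ and $n=0$. In particular $z\notin\exp S$, and (i) gives $h\in\exp H^\infty$.

\subsection{The bound is attained}

The algebra $S_0=C(\fM)/C_0(\mD)$ is a $C^*$-subalgebra of $C_b(\mD)/C_0(\mD)$ containing $H^\infty$. So the index $W$ of \cite{FS} restricts to an index on $S_0$ satisfying (A3) and (A4). It remains to see that $j_{S_0}$ is onto.

The algebra $H^\infty+C(\mT)$ is the closure of $\bigcup_{m\ge0}z^{-m}H^\infty$, and its maximal ideal space is $\fM\setminus\mD$ \cite[Chapter~IX]{Gar}. By the Arens--Royden theorem \cite[Section~III.7]{Gam}, every component of $\inv S_0$ contains an invertible element of $H^\infty+C(\mT)$. Hence it contains one of the form $z^{-m}F$ with $F\in H^\infty$. As $\widehat F$ has no zero on $\fM\setminus\mD$, the function $F$ is bounded away from zero near $\mT$. Thus
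\[
F=(z-a_1)\cdots(z-a_l)h,\qquad a_i\in\mD,\quad h\in\inv H^\infty .
\]
Moving each $a_i$ to $0$ joins $z^{-m}F$ to $z^{l-m}h$ in $\inv S_0$. This completes the proof of Theorem~\ref{thm:comm}. \qed

\section{Validity of (A4) with $\iota={\tt I}_S$}

By Theorem~\ref{thm:comm}, the abstract index of a commutative extension can satisfy (A4) only if the spectrum of $z$ meets $\mD$. We now determine how large the spectrum has to be.

\begin{theorem}\label{thm:spec}
For a compact set $E\subset\overline{\mD}$, the following are equivalent.
\begin{itemize}
\item[(i)] $E$ is the spectrum of $z$ in a commutative extension $S$ for which ${\tt I}_S$ is a Nyquist index.
\item[(ii)] The components of $\mD\setminus E$ have uniformly bounded hyperbolic diameters.
\end{itemize}
In this case $S$ can be chosen to be a $C^*$-algebra, and {\rm(A1)--(A4)} then hold with $\iota={\tt I}_S$.
\end{theorem}

\begin{proof}
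Assume (i), which says that $H^\infty\cap\exp S=\inv H^\infty$. Let $K$ be a component of $\fM(S)$. If $\widehat z(K)$ contains a point $\lambda\in\mT$, apply Lemma~\ref{lem:arg} to $h=(1-\overline\lambda z)^i$. Here $v\circ\pi=\log|1-\overline\lambda\widehat z|$ is infinite at one point of $K$, hence at all of them. So $\widehat z(K)=\{\lambda\}$.

Next consider the components with $\widehat z(K)\subset\mD$. The holomorphic functions $g$ with bounded real part, modulo imaginary constants, form a real Banach space with norm $\sup_\mD|\re g|$. Each pair $a,b$ lying in the same set $\widehat z(K)\subset\mD$ defines a bounded functional
\[
\ell_{a,b}(g):=\im g(b)-\im g(a).
\]
For fixed $g$ we have $e^g=e^s$ with $s\in S$, and Lemma~\ref{lem:arg} gives $|\ell_{a,b}(g)|\le2\|s\|$ for all these pairs. By the uniform boundedness principle, the norms $\|\ell_{a,b}\|$ are bounded. Let $m$ be an automorphism of $\mD$ with $m(a)=0$ and $m(b)\ge0$. Then $g=i\log\frac{1+m}{1-m}$ has norm $\pi/2$, and $\ell_{a,b}(g)=\beta(a,b)$. So the sets $\widehat z(K)\subset\mD$ have hyperbolic diameters at most some $r<\infty$.

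Let $\Omega$ be a component of $\mD\setminus E$ and let $a\in\Omega$. Then $z-a$ belongs to $\inv S$, but not to $\exp S$. By Lemma~\ref{lem:comp}, there is a component $K$ such that $\zeta-a$ has no continuous logarithm for $\zeta\in L:=\widehat z(K)$. Hence $a$ lies in a bounded component of $\mC\setminus L$. In particular $L$ is not a point, so it lies in a closed hyperbolic disk $\Delta$ of radius $r$. Since $\Omega$ is connected and misses $L\subset E$, it lies in the same bounded component as $a$. Thus $\Omega\subset\Delta$, which proves (ii).

Conversely, assume (ii), and let $\Omega_j$ be the components of $\mD\setminus E$. Each $\partial\Omega_j$ is a compact subset of $E\cap\mD$. Let $S$ be the $\ell^\infty$-direct sum of $\ell^\infty(E\cap\mD)$ and all the algebras $C(\partial\Omega_j)$. By the maximum principle, restriction embeds $H^\infty$ isometrically in $S$. The spectrum of $z$ is the closure of $E\cap\mD$. By (ii) this closure contains $\mT$, so it equals $E$. Assumption (A3) holds because $s^*s\in\exp S$ for $s\in\inv S$.

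Let $h=e^g\in\inv H^\infty$. Since $\re g$ is bounded, $g$ is Lipschitz for the hyperbolic metric. So there are integers $k_j$ such that the functions $g-2\pi ik_j$ are uniformly bounded on the sets $\partial\Omega_j$. Together with the principal logarithm of $h$ on $E\cap\mD$, they form a logarithm of $h$ in $S$.

Now let $f\in H^\infty\cap\exp S$. Then $|f|\ge\delta>0$ on $E\cap\mD$, and $f$ has a continuous logarithm on an open neighbourhood $U_j$ of $\partial\Omega_j$. Choose a cycle in $\Omega_j\cap U_j$ which has winding number $1$ about the compact set $\Omega_j\setminus U_j$, and $0$ about the complement of $\Omega_j$. The argument principle shows that $f$ has no zero in $\Omega_j$. Hence $|f|\ge\delta$ on $\Omega_j$ too, and $f\in\inv H^\infty$.
\end{proof}

The $\nu$-metric of \cite{BS1} is defined only for plants $P=ND^{-1}$ having a coprime factorization which is \emph{normalized in $S$}, that is, $N^*N+D^*D=I$ in $S$. This leaves almost nothing when the abstract index is used.

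\begin{corollary}
Let $S$ be a commutative extension with an involution satisfying $\widehat{s^*}=\overline{\widehat s}$, and suppose that ${\tt I}_S$ is a Nyquist index. Then every plant with a right coprime factorization over $H^\infty$ which is normalized in $S$ is a constant matrix.
\end{corollary}

\begin{proof}
Let $E$ be the spectrum of $z$ and let $\xi$ be a unit vector. The subharmonic function $|N\xi|^2+|D\xi|^2$ equals $1$ on the nonempty set $E\cap\mD$. By Theorem~\ref{thm:spec} and the maximum principle, it is at most $1$ on $\mD\setminus E$. So it is constant, and its Laplacian $4(|N'\xi|^2+|D'\xi|^2)$ vanishes.
\end{proof}

\section{The abstract index group when $S=\fT/\fK$}

Let $P_+$ be the orthogonal projection of $L^2(\mT)$ onto $H^2$. For $\varphi\in L^\infty$, put $T_\varphi f=P_+(\varphi f)$, and use the same notation for matrix symbols. Let $\fT$ be the $C^*$-algebra generated by all the $T_\varphi$. We recall from \cite[Chapter~7]{Dou} that $\fT$ contains $\fK$, that $T_\varphi T_f=T_{\varphi f}$ for $f\in H^\infty$, and that there is a $*$-homomorphism $\sigma:\fT\to L^\infty$ with $\sigma(T_\varphi)=\varphi$ which vanishes on $\fK$.

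The symbol $\sigma(A)$ can be read off from the matrix of $A$; see \cite{BH}:
\begin{equation}\label{eq:symbol}
\lim_{n\to\infty}\langle Az^n,z^{n+k}\rangle=\sigma(A)_k\qquad(A\in\fT,\ k\in\mZ),
\end{equation}
where the subscript denotes the $k$th Fourier coefficient. Indeed, $z^{-n}P_+z^n\to I$ strongly on $L^2$. So $z^{-n}AP_+z^n$ tends strongly to multiplication by $\sigma(A)$ when $A=T_\varphi$, and this property passes to sums, products and norm limits.

The map $f\mapsto T_f+\fK$ makes $\fT/\fK$ a boundary extension of $H^\infty$. The Fredholm index is a Nyquist index on it. Indeed, $T_f$ is injective for $0\ne f\in H^\infty$, and it is onto exactly when $f\in\inv H^\infty$.

\begin{theorem}\label{thm:toep}
The map $[\arg h]\mapsto{\tt I}_{\fT}(T_h)$ is an isomorphism from $\cB$ onto $\Lambda(\fT)$, and the natural map $\Lambda(\fT)\to K_1(\fT)$ is an isomorphism. Moreover,
\[
j_{\fT/\fK}:\mZ\oplus\cB\to\Lambda(\fT/\fK)
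\]
is an isomorphism. In particular, the abstract index of $\fT/\fK$ is not a Nyquist index.
\end{theorem}

The proof uses three lemmas. The first separates the operators $T_h$. The second shows that they represent every component once identity blocks are added, and the third removes those blocks.

\subsection{Recovering the argument from traces}

The invariant below is in the spirit of Krein's spectral shift function and of the trace formulas of Helton--Howe \cite{HH} and Carey--Pincus \cite{CP}. Algebras of operators commuting modulo the trace class, and their $K$-theory, are studied in \cite{Voi}.

\begin{lemma}\label{lem:trace}
If $h\in\inv H^\infty$ and $T_h\in\inv_0\fT$, then $h\in\exp H^\infty$.
\end{lemma}

\begin{proof}
Let $\cA$ consist of all $A\in\fT$ for which $[T_z,A]$ and $[T_z^*,A]$ are of trace class. It is a Banach algebra under the norm
\[
\|A\|+\|[T_z,A]\|_1+\|[T_z^*,A]\|_1 .
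\]
It contains every $T_\varphi$, as both commutators then have rank at most one. So $\cA$ is dense in $\fT$.

For $k\ne0$, put $X_k:=T_{z^{-k}}$, which is a power of $T_z^*$ or of $T_z$. For an invertible operator $V\in\cA$, define
\[
c_k(V):=\tr(V^{-1}X_kV-X_k)=\tr(V^{-1}[X_k,V]).
\]
Since the trace is invariant under similarity, $c_k(V_1V_2)=c_k(V_1)+c_k(V_2)$. We compute $c_k(T_h)$ in two ways.

\medskip
\noindent$\underline{1}^\circ$ \emph{Exponentials.} For $A\in\cA$ we have, in trace norm,
\[
e^{-A}X_ke^A-X_k=\int_0^1e^{-tA}[X_k,A]e^{tA}\,dt ,
\]
and so $c_k(e^A)=\tr[X_k,A]$. Put $a_{m,n}:=\langle Az^n,z^m\rangle$. For $k>0$ and $l\ge k$, the partial sums of the diagonal entries telescope:
\[
\sum_{n=0}^l\langle[X_k,A]z^n,z^n\rangle=\sum_{n=l-k+1}^la_{n+k,n},\qquad
\sum_{n=0}^l\langle[X_{-k},A]z^n,z^n\rangle=-\sum_{n=l-k+1}^la_{n,n+k}.
\]
Letting $l\to\infty$ and using \eqref{eq:symbol}, we obtain
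\begin{equation}\label{eq:exp}
c_k(e^A)=k\,\sigma(A)_k\qquad(k\ne0).
\end{equation}

By hypothesis, $T_h$ is a product of exponentials of elements of $\fT$. Approximating the exponents, we find a product $V$ of exponentials of elements of $\cA$ such that $B:=I-V^{-1}T_h$ has operator norm less than $1$. We have $B\in\cA$, and
\[
\|[X_{\pm1},B^n]\|_1\le n\|B\|^{n-1}\|[X_{\pm1},B]\|_1 .
\]
So the series for $\log(I-B)$ converges in $\cA$. Thus $T_h=e^{A_1}\cdots e^{A_r}$ with all $A_i\in\cA$. By \eqref{eq:exp},
\begin{equation}\label{eq:bounded}
c_k(T_h)=k\varphi_k\quad(k\ne0),\qquad\text{where }\varphi:=\sigma(A_1+\dots+A_r)\in L^\infty .
\end{equation}

\medskip
\noindent$\underline{2}^\circ$ \emph{Direct computation.} For $k<0$, the operator $X_k$ commutes with $T_h$, so $c_k(T_h)=0$. Let $k>0$ and put $q:=1/h$. The diagonal of $X_k$ is zero. The $n$th diagonal entry of $T_qX_kT_h$ is the $n$th coefficient of $qP_+(z^{n-k}h)$, which vanishes for $n\ge k$. For $0\le n<k$ we have
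\[
qP_+(z^{n-k}h)=z^{n-k}\Big(1-q\sum_{j=0}^{k-n-1}h_jz^j\Big),
\]
so the entry equals $-\sum_{j=0}^{k-n-1}h_jq_{k-j}$. Summing over $n$ gives
\begin{equation}\label{eq:log}
c_k(T_h)=-\sum_{j=0}^{k-1}(k-j)q_{k-j}h_j=-(zq'h)_k=(zh'/h)_k=k(\log h)_k\qquad(k>0).
\end{equation}

\medskip
Comparing with \eqref{eq:bounded}, we see that $\varphi\in H^\infty$ and that $\log h-\varphi$ is constant. Hence $\log h\in H^\infty$.
\end{proof}

\subsection{Reduction to analytic Toeplitz operators}

We write $V\sim V'$ when $V$ and $V'$ lie in the same component of $GL_d(\fT)$. We use three known results.
\begin{itemize}
\item[(a)] (Wiener--Masani \cite{WM}.) If $\Phi\in GL_d(L^\infty)$, then $\Phi^*\Phi=O^*O$ for some $O\in GL_d(H^\infty)$.
\item[(b)] (Nehari's theorem for matrices \cite{Pag}.) The distance from $\Phi\in M_d(L^\infty)$ to $M_d(H^\infty)$ is the norm of the map $f\mapsto(I-P_+)\Phi f$ on $(H^2)^d$.
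\item[(c)] (Treil \cite{Tre}.) The Bass stable rank of $H^\infty$ is $1$. Consequently, by row reduction, every matrix in $SL_d(H^\infty)$ is a product of elementary matrices.
\end{itemize}
The first step of the next proof is Higman's linearization trick, known in Toeplitz theory from the work of Gohberg and Krupnik. The second is the usual proof of the matrix Devinatz--Widom criterion; see \cite{Rab}.

\begin{lemma}\label{lem:onto}
For every $V\in GL_n(\fT)$, there are $d\ge n$ and $h\in\inv H^\infty$ such that $V\oplus I_{d-n}\sim T_h\oplus I_{d-1}$.
\end{lemma}

\begin{proof}
After a small perturbation, $V$ is a finite sum of products $T_{\Phi_1}\cdots T_{\Phi_l}$ of block Toeplitz operators. Define the weight of such an expression to be the sum of the numbers $l-1$ over its terms. If the weight is positive, choose a term with $l\ge2$ and write $V=A_0+A_1A_2$, where $A_1=T_{\Phi_1}$ and $A_2=T_{\Phi_2}\cdots T_{\Phi_l}$. Then
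\[
\begin{bmatrix}I&A_1\\0&I\end{bmatrix}
\begin{bmatrix}V&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\-A_2&I\end{bmatrix}
=\begin{bmatrix}A_0&A_1\\-A_2&I\end{bmatrix}.
\]
The triangular factors lie in the identity component. The right side is a sum of products of block Toeplitz operators of twice the size, with weight smaller by one. Repeating this step, we reach $V\oplus I_{d-n}\sim T_\Phi$ for some $d$ and some $\Phi\in M_d(L^\infty)$.

Since $T_\Phi$ is invertible, so is $\Phi=\sigma(T_\Phi)$. Choose $O$ as in (a). Then $U:=\Phi O^{-1}$ is unitary, and $T_U=T_\Phi T_{O^{-1}}$ is invertible. So there is an $\varepsilon>0$ such that, for all $f\in(H^2)^d$,
\[
\|(I-P_+)U^*f\|^2=\|f\|^2-\|T_U^*f\|^2\le(1-\varepsilon)\|f\|^2 .
\]
By (b), some $F\in M_d(H^\infty)$ satisfies $\|I-UF\|_\infty=\|U^*-F\|_\infty<1$. Put $Q:=O^{-1}F$. Then $T_\Phi T_Q=T_{UF}$ is at distance less than $1$ from $I$. Hence $T_Q$ is invertible and $T_\Phi\sim T_Q^{-1}$. The inverse of $T_Q$ commutes with the shift, so it is multiplication by a bounded analytic matrix. That is, $Q\in GL_d(H^\infty)$.

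Finally, let $h:=\det Q^{-1}$. By (c), $Q^{-1}$ can be joined to $h\oplus I_{d-1}$ in $GL_d(H^\infty)$. Thus $T_\Phi\sim T_h\oplus I_{d-1}$.
\end{proof}

\subsection{Removing the identity blocks}

\begin{lemma}\label{lem:destab}
If $V\in\inv\fT$ and $V\oplus I_{d-1}\sim I_d$, then $V\in\inv_0\fT$.
\end{lemma}

\begin{proof}
Let $\gamma:[0,1]\to GL_d(\fT)$ be a path from $I_d$ to $V\oplus I_{d-1}$.

\medskip
\noindent$\underline{1}^\circ$ \emph{We may assume that $\sigma(\gamma(t))=I_d$ for all $t$.} Write $\det\sigma(\gamma(t))=e^{\varphi(t)}$, where $\varphi$ is a continuous path in $L^\infty$ with $\varphi(0)=0$. Replace $\gamma(t)$ by $(e^{-T_{\varphi(t)}}\oplus I_{d-1})\gamma(t)$, and $V$ by $e^{-T_{\varphi(1)}}V$, which lies in the same component. Now $\sigma\circ\gamma$ is a loop in $SL_d(L^\infty)$ based at $I_d$.

The space $Z:=\fM(L^\infty)$ is totally disconnected. So this loop is uniformly approximable by based loops in $SL_d(C(Z))$ which do not depend on the point of $Z$ within each piece of a finite clopen partition. Such loops are contractible, because $SL_d(\mC)$ is simply connected. Hence $\sigma\circ\gamma$ is contractible in $GL_d(L^\infty)$, with the base point fixed. Subdividing the homotopy and taking logarithms near $I_d$, we get
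\[
\sigma(\gamma(t))=e^{\Psi_1(t)}\cdots e^{\Psi_r(t)},
\]
with continuous paths $\Psi_i$ in $M_d(L^\infty)$ vanishing at $0$ and $1$. Multiplying $\gamma(t)$ on the left by the inverse of $e^{T_{\Psi_1(t)}}\cdots e^{T_{\Psi_r(t)}}$ makes its symbol $I_d$ and keeps its endpoints.

\medskip
\noindent$\underline{2}^\circ$ \emph{Compression to a model space.} We claim that if $A\in\ker\sigma$ and $\varepsilon>0$, then $\|AT_u\|<\varepsilon$ for some inner function $u$. By the Douglas--Rudin theorem \cite{DR}, the functions $\overline wf$ with $w$ inner and $f\in H^\infty$ are dense in $L^\infty$. So there is a finite sum $B$ of products of operators $T_{\overline wf}$ with $\|A-B\|<\varepsilon/2$. In particular $\|\sigma(B)\|_\infty<\varepsilon/2$. Let $u$ be the product of all the $w$ which occur, counted with repetitions. Multiplying out each product from the right gives $BT_u=T_{\sigma(B)u}$, and the claim follows.

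The inequality $\|AT_u\|<\varepsilon$ persists when $u$ is replaced by an inner multiple. So a single $u$ serves for any compact subset of $\ker\sigma$. Apply this to the entries of all the matrices $\gamma(t)-I_d$ and their adjoints, and put $p:=I-T_uT_u^*$. Each such entry $A$ then satisfies $\|A-pAp\|<2\varepsilon$.

Let $a(t)\in M_d(p\fT p)$ be the entrywise compression of $\gamma(t)-I_d$ by $p$. If $\varepsilon$ is small enough, then $I_d+a(t)$ is invertible for every $t$, and $V':=I+p(V-I)p$ lies in the same component of $\inv\fT$ as $V$.

\medskip
\noindent$\underline{3}^\circ$ \emph{Folding the matrices into $\fT$.} Since $T_u$ is an isometry and $pT_u=0$, we have $p(T_u^*)^iT_u^jp=\delta_{ij}p$. Therefore
\[
\theta:M_d(p\fT p)\to\fT,\qquad\theta\big((a_{ij})\big):=\sum_{i,j=0}^{d-1}T_u^ia_{ij}(T_u^*)^j,
\]
is a $*$-homomorphism. The inverse of $I_d+a(t)$ has the form $I_d+b(t)$ with $b(t)\in M_d(p\fT p)$. So $I+\theta(a(t))$ is invertible, with inverse $I+\theta(b(t))$. This is a path in $\inv\fT$ from $I$ to $V'$.
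\end{proof}

\subsection{Proof of Theorem~\ref{thm:toep}}

By \eqref{eq:B} and Lemma~\ref{lem:trace}, the homomorphism $\cB\to\Lambda(\fT)$ is well defined and injective. Let $V\in\inv\fT$. Lemma~\ref{lem:onto} provides $h$ with $T_h^{-1}V\oplus I_{d-1}\sim I_d$, and Lemma~\ref{lem:destab} gives $T_h^{-1}V\in\inv_0\fT$. So the homomorphism is onto. The map $\Lambda(\fT)\to K_1(\fT)$ is onto by Lemma~\ref{lem:onto}, and injective by Lemma~\ref{lem:destab}.

Now take an invertible element of $\fT/\fK$. After multiplication by an integer power of $z$, it has Fredholm index zero. It then has an invertible representative in $\fT$, which can be joined to some $T_h$. Thus $j_{\fT/\fK}$ is onto.

Finally, suppose that $z^nh\in\inv_0(\fT/\fK)$. The Fredholm index gives $n=0$. Lifting a product of exponentials, we obtain $T_h=V(I+A)$ with $V\in\inv_0\fT$ and $A\in\fK$. The operator $I+\lambda A$ is invertible for $\lambda$ outside a closed discrete subset of $\mC$, and this subset contains neither $0$ nor $1$. So $I+A\in\inv_0\fT$. Hence $T_h\in\inv_0\fT$, and $[\arg h]=0$ by Lemma~\ref{lem:trace}. \qed

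\section{A computational example}

The function $\arctan z$ maps $\mD$ conformally onto the strip $|\re w|<\pi/4$. For $t\in\mR$, consider
\[
h_t(z):=\exp(t\arctan z).
\]
This is a unit of $H^\infty$ with real Taylor coefficients. The function $e^{-1/2}h_{2/\pi}$ is one of those used for (G2) in \cite{FS}. Since $\arg h_t(iy)=t\operatorname{artanh}y$, the argument is unbounded for $t\ne0$.

Take the controller $C=1$ and the two plants
\[
P_1=1-z,\qquad P_2=1-h_1 .
\]
The return differences $1-CP_i$ are $z$ and $h_1$. So the first loop is unstable and the second is stable. The winding number tells them apart, as $W(z)=1$ and $W(h_1)=0$. By Theorem~\ref{thm:comm}, on every commutative boundary extension the abstract index gives the wrong answer for at least one of these two loops. By Theorem~\ref{thm:toep}, on $\fT/\fK$ it gives the wrong answer for the second.

Here the obstruction can be written down. The direct computation \eqref{eq:log}, which is valid for all units, gives
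\[
c_k(T_{h_t})=\begin{cases}(-1)^mt&\text{if }k=2m+1,\ m\ge0,\\ 0&\text{otherwise.}\end{cases}
\]
For $t\ne0$, the numbers $c_k/k$ are not the Fourier coefficients of a bounded function. Since $T_{h_s}^{-1}T_{h_t}=T_{h_{t-s}}$, the operators $T_{h_t}$, $t\in\mR$, lie in pairwise different components of $\inv\fT$.

\section{The choice of the index, and the role of the hypotheses}

Although the abstract index fails on $S_0$ and on $\fT/\fK$, knowing its group determines all the indices which do work.

\begin{corollary}
Every Nyquist index $\iota$ on $S_0$ is given by $\iota(a)=W(a)\,\iota(z)$. Every Nyquist index on $\fT/\fK$ is given by $\iota(A+\fK)=-\ind(A)\,\iota(z)$. In both cases $\iota(z)$ has infinite order.
\end{corollary}

\begin{proof}
Each invertible element lies in the component of some $z^nh$ with $h\in\inv H^\infty$. On this component $W$, respectively $-\ind$, equals $n$, while $\iota$ equals $n\,\iota(z)$ by (A4). Also by (A4), $\iota(z^n)\ne0$ for $n\ge1$.
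\end{proof}

Neither hypothesis on $S$ in Theorem~\ref{thm:comm} can be omitted. Theorem~\ref{thm:spec} shows this for the condition on the spectrum. As for commutativity, the Calkin algebra of $H^2$ is a boundary extension of $H^\infty$, and its abstract index is the Fredholm index \cite[Chapter~5]{Dou}, which is a Nyquist index. So the paths which join all units of $H^\infty$ to the identity do exist among the Fredholm operators. Theorem~\ref{thm:toep} says that, for a unit with unbounded argument, every such path has to leave the Toeplitz algebra.

\end{document}
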